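# Local Stationarity Need Not Compound with Heavy Tails or Slow Mixing: Concentration, Oracle Inequalities and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally stationary time series are usually analysed by choosing a window and treating the data inside it as stationary. Under heavy tails or slow mixing, this multiplies the cost of nonstationarity by the cost of the noise. We show that the loss is avoidable, and we determine the minimax rate. Suppose that the series has $\eta>1$ moments, its stationary approximation error has $\rho>1$ moments, and its $\beta$-mixing coefficients decay like $k^{-a}$ for some $a>0$. Then the minimax error of $s$-sparse time-varying regression is of order $(s\log(ed/s)/T)^{\zeta}$, where

$$\zeta=\min\Big\{\frac13,\ \frac{1-1/\eta}{1+1/a+(1/\rho-1/\eta)_+}\Big\}.$$

The bounds match up to constants, apart from one logarithm when the two terms coincide. In the standard case $\rho=\eta$, one of the two difficulties is therefore always free: the rate is either that of independent Gaussian noise or that of a strictly stationary series. The Gaussian rate survives infinite variance and non-summable mixing coefficients. Window estimators are proved to lose a power of $T$. The upper bounds rest on a concentration inequality for a cascade of truncations applied to differences of distant blocks. It also gives Lasso oracle inequalities and the minimax rate for sparse additive models.

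## 1 Introduction

Sparse methods make regression possible when there are more covariates than observations. For time series, their guarantees depend on how fast the law changes, how heavy its tails are and how long dependence lasts.

Locally stationary time series (LSTS) model the first feature (Dahlhaus, 1997; Vogt, 2012). Within a fraction $h$ of the sample, the series is stationary up to an error of order $h$. This suggests running a stationary method on $Th$ observations. If that method has error $n^{-\zeta_0}$ on $n$ observations, then balancing $h$ against $(Th)^{-\zeta_0}$ gives the rate $T^{-\zeta_0/(1+\zeta_0)}$. For light tails and weak dependence, $\zeta_0=1/2$ and the resulting rate $T^{-1/3}$ is optimal.

Heavy tails and slow mixing push $\zeta_0$ below $1/2$, and the window then makes a slow rate slower still. We ask whether this second loss belongs to the problem or to the method.

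It belongs to the method. The slow stationary rate is caused by rare events, namely extreme values and long excursions. Suppose they occupy a fraction $p$ of the time. By Hölder's inequality, their contribution to a mean drifts by only $hp^{1-1/\rho}$ over a time span $h$. The rarer an event is, the longer the window from which it can be learned.

**Related works.** Our starting point is Wang, Alaya, Bouzebda and Liu (2025). They prove oracle inequalities for Lasso and total variation estimators on heavy-tailed, exponentially $\beta$-mixing LSTS, and they read their bounds as showing that local stationarity slows convergence. For regularly varying noise they need a tail index above $3$ and a sample size polynomial in the dimension. In their Pareto example the exponent of the penalty level is below $1/29$. They give no lower bounds.

We use their notions of local stationarity and mixing, with two differences. We impose local stationarity on the response as well as on the covariates, and we measure out-of-sample risk at a given time. None of their results is used below.

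Kernel-weighted Lasso estimators for LSTS are studied by Ding, Qiu and Chen (2017) and by Bodelet, La Vecchia, Lederer and Chén (2026). The latter assume more than four moments. Brock and Nagler (2026) treat weighted risk minimization under drift. These methods apply one set of time weights to the whole distribution. Neumann and Leucht (2025) estimate trends under polynomial tails and summable covariances. Xu, Guerrier, Li and Ke (2026) estimate time-averaged autocovariances robustly under four moments.

For stationary heavy-tailed series, Lasso guarantees are due to Wong, Li and Tewari (2020). The exponent $1-1/\eta$ for independent data appears in Devroye, Lerasle, Lugosi and Oliveira (2016) and in Sun, Zhou and Fan (2020). Its analogue under polynomial mixing appears in Rio (1995). If the noise law is fixed, a trend can be recovered from local medians (Brown, Cai and Zhou, 2008). That device fails when the shape of the law drifts, as it may here.

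Several of our tools are classical:

- telescoping across scales, as in multilevel Monte Carlo (Giles, 2008);
- symmetrization by pairwise differences (Hodges and Lehmann, 1963);
- the median of means (Nemirovsky and Yudin, 1983);
- variance recursions over doubling blocks (Ibragimov, 1975);
- estimation by tournaments (Birgé, 2006; Lugosi and Mendelson, 2020).

To our knowledge, the exponent $\zeta$ and the cascade that attains it are new.

**Contributions.** We construct an estimator of local means that attains the exponent $\zeta$ simultaneously over exponentially many functions, for all $\eta>1$, $\rho>1$ and $a>0$ (Theorem 2). From it we derive slow and fast oracle inequalities (Theorems 3–5). We prove matching lower bounds for sparse linear and sparse additive models (Theorems 6 and 7). We also show that estimators which treat a window as stationary are polynomially suboptimal whenever $\zeta_0<1/2$ (Theorem 8).

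When $\rho\ge\eta$, three consequences stand out.

- Under geometric mixing, more than $3/2$ moments suffice for the Gaussian rate $T^{-1/3}$.
- With enough moments, any mixing exponent $a>1/2$ suffices for that rate, although the long-run variance may be infinite.
- When the stationary rate is slower than $T^{-1/3}$, local stationarity costs only a constant factor.

**Layout of the paper.** Section 2 gives the background and Section 3 the estimators. Sections 4, 5 and 6 contain the concentration inequalities, the oracle inequalities and the minimax rates. Section 7 concludes. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and for the $\ell_q$ norm of a deterministic vector. The average of the entries of a vector $x$ is $\bar x$. For $y>0$, let $\psi_y(z)=\max\{-y,\min\{z,y\}\}$ and $\chi_y(z)=z-\psi_y(z)$. Both maps are odd and $1$-Lipschitz. Unless stated otherwise, the constants $c,C>0$ depend only on $\eta,\rho,a$ and $C_\beta$ below.

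## 2 Background on heavy-tailed LSTS

We observe $Z_1,\dots,Z_T$ with values in a Polish space. Their law may depend on $T$. The target time $u\in[0,1]$ is fixed, and $u=1$ corresponds to forecasting.

### 2.1 Locally stationary time series

For each rescaled time $v$, let $(Z_t(v))_{t\in\mathbb Z}$ be a strictly stationary process on the same probability space. Fix $\eta,\rho\in(1,\infty)$.

**Definition 1.** A real measurable function $\phi$ belongs to $\mathcal L_v(K)$ if, for $1\le t\le T$,

$$\|\phi(Z_t)\|_\eta\le K,\qquad \|\phi(Z_t)-\phi(Z_t(v))\|_\rho\le K\Big(\Big|\frac tT-v\Big|+\frac1T\Big).$$

Its local mean is $\mu_\phi(v)=\mathbb E\,\phi(Z_0(v))$.

The second inequality is the definition of Vogt (2012), applied to the series $\phi(Z_t)$.

**Example.** Let $\phi(Z_t(v))=G(v,\xi_t,\xi_{t-1},\dots)$ with i.i.d. innovations, and let $Z_t=Z_t(t/T)$. If $v\mapsto G(v,\cdot)$ is bounded and Lipschitz in $L^\eta$, then Definition 1 holds with $\rho=\eta$. This is the usual form of the assumption (Zhou and Wu, 2009; Dahlhaus, Richter and Wu, 2019). It lets the scale, the skewness and the tail index vary with time.

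**Definition 2.** For two $\sigma$-fields, $\beta(\mathcal A,\mathcal B)$ is the total variation distance between the joint law and the product of the marginals. The mixing coefficients of the sample are

$$\beta(k)=\sup_t\beta\big(\sigma(Z_i:i\le t),\ \sigma(Z_i:i\ge t+k)\big).$$

### 2.2 Tail and mixing exponents

Given a mixing exponent $a>0$, put

$$\delta=1-\frac1\eta,\qquad \omega=1-\frac1{\min(\rho,\eta)},\qquad b=1+\frac1a,$$

$$\zeta_0=\frac\delta b,\qquad \zeta_1=\frac{\delta}{b+\delta-\omega},\qquad \zeta=\min\Big\{\frac13,\zeta_1\Big\}.$$

When $\zeta_0<1/2$, it is the exponent of the stationary problem. If $\rho\ge\eta$, then $\zeta_1=\zeta_0$. For $0<x\le1/16$, define the rate function

$$r(x)=x^{\zeta}\ \text{ if }\zeta_1\ne1/3,\qquad r(x)=x^{1/3}\log(1/x)\ \text{ if }\zeta_1=1/3.$$

## 3 Sparse estimation procedure

We make two reductions when constructing and analysing the estimators. First, we replace $\rho$ by $\min(\rho,\eta)$. Second, if $b\le2\delta$, we decrease $a$ until $b=2\delta+\omega/2$; then $\zeta_1>1/3$ both before and after the change. Both steps weaken the hypotheses and leave $r$ unchanged. So in Sections 3–5 and Appendices A–B,

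$$\rho\le\eta\qquad\text{and}\qquad b>2\delta. \tag{1}$$

### 3.1 Cascaded truncation

Let $\gamma=\frac12+\frac18\min(a,1)$. Let $n$ be a power of two, and let $p\in(0,1]$ satisfy $N:=np^b\ge1$. Let $M$ be the largest power of two not exceeding $p^{-1/a}$, and set

$$\tau=p^{-1/\eta},\qquad L=\lfloor\log_2N\rfloor,\qquad y_j=\tau M2^{\gamma j}.$$

Note that $2^LM\le np\le n$. For $0\le j\le L$, let $\mathcal I_j$ be the partition of $\{1,\dots,n\}$ into intervals of length $2^jM$.

For $x\in\mathbb R^n$ and $I\in\mathcal I_0$, put $S_I=\sum_{t\in I}\psi_\tau(x_t)$. For $j\ge1$ and $I\in\mathcal I_j$, with left half $I'$ and right half $I''$, put

$$U_I=S_{I'}+S_{I''},\qquad S_I=\psi_{y_j}(U_I).$$

The *cascaded mean* is

$$\Psi_{n,p}(x)=\frac1n\sum_{I\in\mathcal I_L}S_I.$$

The first truncation limits extreme values, and the later ones limit long excursions. The thresholds grow slightly faster than the square root of the block length, so ordinary fluctuations pass through unchanged.

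### 3.2 Chains of differences

Fix an integer $\ell\ge1$ with $T_\ell:=T/(16\ell)\ge1$. Set

$$n_0=T_\ell^{2/3},\qquad n_1=T_\ell^{\,b/(b+\delta-\omega)},\qquad k_1=\lfloor\log_2n_1\rfloor,\qquad k_0=\min\{k_1,\lceil\log_2n_0\rceil\}.$$

By (1), $n_0\le n_1\le T_\ell$. With $\nu=b-2(\delta-\omega)>0$, let

$$h_k=2^k/T_\ell,\qquad p_k=(2^kh_k^2)^{-1/\nu}.$$

For $k_0\le k\le k_1$ and $1\le i\le\ell$, define a block of length $2^k$ by

$$B_{k,i}=\big\{\lfloor uT\rfloor-t:\ (2\ell+2i-1)2^k\le t<(2\ell+2i)2^k\big\}.$$

This is for $u\ge1/2$. For $u<1/2$, use $\lfloor uT\rfloor+t$ instead. All blocks lie in $\{1,\dots,T\}$, because $4\ell2^{k_1}\le T/4$.

Let $\phi\in\mathcal L_u(1)$. Write $W_{k,i}=(\phi(Z_t))_{t\in B_{k,i}}$ in time order, and let $W^-_{k,i}$ and $W^+_{k,i}$ be its two halves. The estimate from the $i$th *chain* is

$$\hat\mu^{(i)}=\bar W_{k_1,i}+\frac12\sum_{k=k_0}^{k_1-1}\sum_{\pm}\Psi_{2^k,p_k}\big(W_{k,i}-W^\pm_{k+1,i}\big). \tag{2}$$

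A chain starts from the average over a long, distant block and moves towards $u$ by adding estimated differences. Each difference is nearly symmetric in law, so truncating it causes little bias.

Let $\hat\mu_\phi$ be the median of $\hat\mu^{(1)},\dots,\hat\mu^{(\ell)}$, taking the midpoint when $\ell$ is even. For $\phi\in\mathcal L_u(K)$, apply the construction to $\phi/K$ and multiply by $K$. The computation takes $O(T)$ operations, and $\hat\mu_{-\phi}=-\hat\mu_\phi$.

### 3.3 Regression estimators

Now let $Z_t=(X_t,Y_t)$, with $Y_0(u)$ integrable. Let $P_u$ be the law of $X_0(u)$, and define

$$m^\star(u,x)=\mathbb E[Y_0(u)\mid X_0(u)=x],\qquad R_u(f)=\|f-m^\star(u,\cdot)\|^2_{L^2(P_u)}.$$

We assume that $m^\star(u,\cdot)$ and all candidate functions lie in $L^2(P_u)$.

**Lasso.** Given a fixed dictionary $f_1,\dots,f_d$, write $m_\theta=\sum_j\theta_jf_j$. Apply Section 3.2 to the functions $f_j(x)y$ and $f_j(x)f_k(x)$, obtaining a vector $\hat g$ and a matrix $\tilde\Sigma$. Following Datta and Zou (2017), let $\hat\Sigma$ be a positive semidefinite matrix nearest to $\tilde\Sigma$ in the entrywise maximum norm. For a radius $B_0$, solve the convex program

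$$\hat\theta\in\operatorname*{arg\,min}_{\|\theta\|_1\le B_0}\ \theta^\top\hat\Sigma\theta-2\hat g^\top\theta+\lambda\|\theta\|_1. \tag{3}$$

**Tournament.** Let $\mathcal G$ be a finite set of functions with a known norm $\|\cdot\|$. Put $\phi_{f,g}(x,y)=(f(x)-y)^2-(g(x)-y)^2$. Say that $g$ *beats* $f$ if $g=f$ or $\hat\mu_{\phi_{f,g}}\ge0$. Define

$$\hat m\in\operatorname*{arg\,min}_{f\in\mathcal G}\ \max\{\|f-g\|:\ g\text{ beats }f\}. \tag{4}$$

### 3.4 Assumptions

**Assumption 1.** $\beta(k)\le C_\beta k^{-a}$ for all $k\ge1$.

**Assumption 2** (for the Lasso). All functions $f_j(x)y$ and $f_j(x)f_k(x)$ belong to $\mathcal L_u(K)$.

**Assumption 3** (for the tournament). There is $\kappa\in(0,1]$ such that, for all $f,g\in\mathcal G$,

$$\phi_{f,g}\in\mathcal L_u(K\|f-g\|),\qquad \kappa\|f-g\|\le\|f-g\|_{L^2(P_u)}\le\kappa^{-1}\|f-g\|.$$

Geometric mixing implies Assumption 1 for every $a$. No symmetry, martingale structure or independence between noise and covariates is required.

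## 4 Concentration inequalities for heavy-tailed LSTS

The first result describes a single cascade.

**Proposition 1** (Cascaded mean). *Assume (1), and let $n,p,N$ be as in Section 3.1. Let $D=(D_1,\dots,D_n)$ satisfy $\|D_t\|_\eta\le2$ and have mixing coefficients at most $2C_\beta k^{-a}$.*

*(i) We have $\mathbb E|\Psi_{n,p}(D)-\mathbb E\Psi_{n,p}(D)|\le Cp^\delta N^{-1/2}$.*

*(ii) Let $D^\circ$ be a random vector with the same law as $-D^\circ$. Suppose that $\|D_t-D^\circ_t\|_\rho\le2h$ for all $t$, where $h\le p^{\delta-\omega}N^{-1/2}$. Then $|\mathbb E\Psi_{n,p}(D)-\mathbb E\bar D|\le Chp^\omega$.*

In (i), the dependence on $n$ is $n^{-1/2}$ for every $a>0$, even when the covariances are not summable. In (ii), the usual truncation bias $p^\delta$ is replaced by a bias proportional to the distance $h$ from symmetry.

**Theorem 2** (Local means). *Let Assumption 1 hold and let $T\ge16\ell$. Let $\Phi$ be a finite family of functions with $\phi\in\mathcal L_u(K_\phi)$. Let $x_\phi>0$ be weights with $\sum_{\phi}x_\phi^{-\ell/4}\le1$. Then, with probability at least $1-\pi_\ell$, where $\pi_\ell=e^{-\ell}+C(\ell/T)^{2a/3}$,*

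$$|\hat\mu_\phi-\mu_\phi(u)|\le C_0\,x_\phi K_\phi\,r(\ell/T)\qquad\text{for all }\phi\in\Phi.$$

*The constant $C_0$ depends only on $\eta,\rho,a,C_\beta$. If $|\Phi|\le e^\ell$, one may take $x_\phi=e^4$.*

**Remark** (Local covariances). Suppose that the coordinates of a geometrically mixing series in $\mathbb R^d$ satisfy Definition 1 with $\eta=\rho=q>2$. By Hölder's inequality, their products satisfy it with $\eta=\rho=q/2$. Hence $q>3$ moments suffice to estimate the local covariance matrix entrywise at the Gaussian rate $(\log d/T)^{1/3}$.

## 5 Oracle inequalities

For the Lasso, take

$$\ell\ge\log(2d^2),\qquad T\ge16\ell,\qquad \lambda\ge(8B_0+4)\,e^4C_0K\,r(\ell/T). \tag{5}$$

### 5.1 Slow rates

**Theorem 3** (Lasso penalization). *Under Assumptions 1 and 2 and (5), with probability at least $1-\pi_\ell$,*

$$R_u(m_{\hat\theta})\le\inf_{\|\theta\|_1\le B_0}\Big\{R_u(m_\theta)+\tfrac32\lambda\|\theta\|_1\Big\}.$$

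For bounded $B_0$ and $K$, the remainder can be made to vanish as soon as $\log d=o(T)$, whatever the values of $\eta$, $\rho$ and $a$.

### 5.2 Fast rates

For $\theta$ with support $J$, let $\kappa(\theta)$ be the largest $\kappa$ such that $\|m_\Delta\|_{L^2(P_u)}\ge\kappa\|\Delta_J\|_2$ whenever $\|\Delta_{J^c}\|_1\le3\|\Delta_J\|_1$. This is the restricted eigenvalue of Bickel, Ritov and Tsybakov (2009). It concerns only the population law at time $u$.

**Theorem 4** (Lasso penalization). *On the event of Theorem 3,*

$$R_u(m_{\hat\theta})\le\inf_{\|\theta\|_1\le B_0}\Big\{2R_u(m_\theta)+\frac{9\lambda^2\|\theta\|_0}{\kappa(\theta)^2}\Big\}.$$

The tournament gives the sharp dependence on the complexity of the class.

**Theorem 5** (General classes). *Let Assumptions 1 and 3 hold. Let $\Lambda\ge1$, $\ell=\lceil8\Lambda\rceil\le T/16$ and $\epsilon\ge r(\ell/T)$. Suppose that*

$$\big|\{g\in\mathcal G:\|g-f\|\le x\epsilon\}\big|\le x^{\Lambda}\qquad\text{for all }f\in\mathcal G,\ x\ge2. \tag{6}$$

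*Then, with probability at least $1-\pi_\ell$, the estimator (4) satisfies*

$$R_u(\hat m)\le C\Big(\min_{f\in\mathcal G}R_u(f)+\epsilon^2\Big),$$

*where $C$ also depends on $K$ and $\kappa$.*

An $\epsilon$-separated set of $s$-sparse vectors satisfies (6) with $\Lambda=5s\log(ed/s)$; see Appendix C.2. The same count applies to vectors with at most $s$ constant pieces, which is the structure targeted by total variation penalties.

## 6 Minimax rates

Here $\eta,\rho>1$ and $a>0$ are again arbitrary. For a class $\mathcal P$ of laws, let $\mathcal R(\mathcal P)$ be the infimum of the levels $\varrho$ for which some estimator achieves $\sup_{\mathcal P}\mathbb P(R_u(\hat m)>\varrho)\le1/8$.

Both classes below consist of laws that satisfy Assumption 1 with $C_\beta=2$. We fix $\kappa\in(0,1]$ and a sufficiently large $K\ge K_0(\eta,\rho)$. Constants may depend on both.

### 6.1 Sparse linear models

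Let $\mathcal P_{\rm lin}$ contain the laws for which the following hold at every $v\in[0,1]$, for all $2s$-sparse unit vectors $w,w'\in\mathbb R^d$:

- the functions $\langle w,x\rangle y$ and $\langle w,x\rangle\langle w',x\rangle$ belong to $\mathcal L_v(K)$;
- $\kappa^2\le\mathbb E\langle w,X_0(v)\rangle^2\le\kappa^{-2}$;
- $m^\star(v,x)=\langle\theta(v),x\rangle$, with $\|\theta(v)\|_0\le s$ and $\|\theta(v)\|_2\le1$.

Put $\ell_s=s\log(ed/s)$.

**Theorem 6.** *If $d\ge4s$ and $T\ge C\ell_s$, then*

$$c\,(\ell_s/T)^{2\zeta}\le\mathcal R(\mathcal P_{\rm lin})\le C\,r(\ell_s/T)^2.$$

*In particular, $\mathcal R(\mathcal P_{\rm lin})\asymp(\ell_s/T)^{2\zeta}$ whenever $\zeta_1\ne1/3$.*

*If $\zeta=1/3$, the lower bound already holds for independent observations with Gaussian noise. If $\rho\ge\eta$ and $\zeta<1/3$, it already holds for strictly stationary series.*

### 6.2 Sparse additive models

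Fix $s\ge1$ and $\alpha>0$. Let $\mathcal M$ consist of the functions $\sum_{j\in J}f_j(x_j)$ on $[0,1]^d$, where $|J|\le s$ and each $f_j$ lies in the unit ball of the Hölder space $C^\alpha[0,1]$. Let $\mathcal P_{\rm add}$ contain the laws such that, for every $v$ and $t$:

- $m^\star(v,\cdot)\in\mathcal M$;
- $X_t(v)=X_t$, and any $2s$ coordinates of $X_t$ have a joint density with values in $[\kappa^2,\kappa^{-2}]$;
- $\mathbb E[|Y_t|^\eta\mid X_t]\le K^\eta$ and $\mathbb E[|Y_t-Y_t(v)|^\rho\mid X_t]\le K^\rho(|t/T-v|+1/T)^\rho$.

Here the covariates are stationary, while the regression function and the noise law drift.

**Theorem 7.** *Let $\eta,\rho\in(1,2]$, $\zeta_1\ne1/3$, $d\ge4s$ and $T\ge C\log d$. Then, with constants that also depend on $s$ and $\alpha$,*

$$\mathcal R(\mathcal P_{\rm add})\asymp T^{-2\alpha\zeta/(\alpha+\zeta)}+\Big(\frac{\log d}{T}\Big)^{2\zeta}.$$

For $\zeta=1/3$, the first term is $T^{-2\alpha/(3\alpha+1)}$. This is the Gaussian rate for a function that is Lipschitz in time and $\alpha$-smooth in space.

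### 6.3 The cost of a single window

Call $\hat m$ a *window estimator* if it depends only on a fixed set of $n$ consecutive observations and is unchanged when they are shifted cyclically. Least squares, Huber and trimmed estimators on a rectangular window have this property, with any penalty. The length $n$ may be tuned to the class.

**Theorem 8.** *Under the conditions of Theorem 6, for every window estimator there is a law in $\mathcal P_{\rm lin}$ under which, with probability at least $1/4$,*

$$R_u(\hat m)\ge c\,(\ell_s/T)^{2\zeta_0/(1+\zeta_0)}.$$

Since $1/\zeta_1=1+1/\zeta_0-\omega/\delta$, the exponent $\zeta_0/(1+\zeta_0)$ is strictly smaller than $\zeta$ whenever $\zeta_0<1/2$. Table 1 summarizes the case $\rho\ge\eta$.

| Regime | Window exponent, at most | Minimax exponent | Interpretation |
|---|---|---|---|
| $\zeta_0\ge1/2$ | $1/3$ | $1/3$ | classical regime |
| $1/3<\zeta_0<1/2$ | $\zeta_0/(1+\zeta_0)$ | $1/3$ | tails and dependence are free |
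| $\zeta_0<1/3$ | $\zeta_0/(1+\zeta_0)$ | $\zeta_0$ | nonstationarity is free |

*Table 1: Exponents for $\rho\ge\eta$, where $\zeta_0=(1-1/\eta)\,a/(a+1)$.*

## 7 Conclusion

Let $\rho\ge\eta$, $\zeta_0<1/2$ and $\zeta_0\neq1/3$. To reach accuracy $\epsilon$, a window estimator needs at least of order $\ell_s\,\epsilon^{-1}\epsilon^{-1/\zeta_0}$ observations. The problem itself needs only of order $\ell_s(\epsilon^{-3}+\epsilon^{-1/\zeta_0})$. So the two costs add. As $\rho$ decreases from $\eta$ to $1$, the minimax exponent moves continuously to the compounded one. The moment order $\rho$ in the definition of local stationarity thus determines what can be learned.

The results have the following limits.

- The estimators use $\eta$, $\rho$, $a$ and $K$; adaptation is not addressed.
- A logarithmic gap remains at $\zeta_1=1/3$, and the range $\rho\le1$ is not treated.
- The tournament is not a polynomial-time procedure. The Lasso (3) is, and its fast rate has the exponent $2\zeta$ in $T$, but that bound is linear in $s$.
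- Theorem 7 assumes stationary covariates.

## Appendix A. Proofs of concentration inequalities

### A.1 Proof of Proposition 1

Write $\beta_D$ for the mixing coefficients of $D$. Since $M>p^{-1/a}/2$,

$$M^{-a}\le2^ap\qquad\text{and}\qquad\beta_D(2^jM)\le Cp\,2^{-aj}. \tag{7}$$

Also $|S_I|\le y_j$ for $I\in\mathcal I_j$. At level $0$ we put $U_I=S_I$.

**Step 1: variance at level 0.** Let $q=\max(2,\eta)$. Then $a(1-2/q)<1$. This is trivial for $q=2$, and for $q=\eta$ it is the inequality $b>2\delta$. Moreover,

$$\mathbb E|\psi_\tau(D_t)|^q\le2^\eta\tau^{q-\eta}=2^\eta\tau^qp.$$

By Lemma D.1(a) and (7), for $I\in\mathcal I_0$,

$$\operatorname{Var}S_I\le CM\tau^2p^{2/q}\Big(1+\sum_{k=1}^{M-1}k^{-a(1-2/q)}\Big)\le C\tau^2M^2p^{2/q}M^{-a(1-2/q)}\le Cp\,y_0^2.$$

**Step 2: variance at all levels.** We claim that

$$\operatorname{Var}S_I\le\operatorname{Var}U_I\le Cp\,y_0^2\,2^j\qquad(I\in\mathcal I_j). \tag{8}$$

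The first inequality holds because a $1$-Lipschitz map does not increase variance. Let $V_j$ be the maximum of $\operatorname{Var}(U_I)/(py_0^22^{i})$ over $i\le j$ and $I\in\mathcal I_i$. Step 1 gives $V_0\le C$.

Take $I\in\mathcal I_{j+1}$, with halves $I'$ and $I''$. Let $j'=\lfloor j/2\rfloor$, and let $J$ be the last interval of $\mathcal I_{j'}$ inside $I'$. Let $\tilde S$ be the value that $S_{I'}$ takes when $S_J$ is replaced by $\mathbb ES_J$ in the recursion.

The truncations are $1$-Lipschitz, so $|S_{I'}-\tilde S|\le|S_J-\mathbb ES_J|$. Furthermore $|\tilde S|\le y_j$, and $\tilde S$ depends only on indices more than $2^{j'}M$ to the left of $I''$. By the Cauchy–Schwarz inequality and Lemma D.1(a),

$$|\operatorname{Cov}(S_{I'},S_{I''})|\le(\operatorname{Var}S_J\operatorname{Var}S_{I''})^{1/2}+8y_j^2\beta_D(2^{j'}M)\le p\,y_0^2\big(V_j2^{(j+j')/2}+C2^{2\gamma j-aj'}\big).$$

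Now expand $\operatorname{Var}(S_{I'}+S_{I''})$ and divide by $py_0^22^{j+1}$. Since $2\gamma-1\le a/4$, we obtain

$$V_{j+1}\le(1+2^{-j/4})V_j+C2^{-aj/4}.$$

Both perturbations are summable in $j$, which proves (8).

**Step 3: proof of (i).** The partition $\mathcal I_L$ has $n/(2^LM)$ intervals. Apply Lemma D.1(c) separately to the odd-numbered and the even-numbered variables $S_I$. Use (8) for the independent copies. Each failed coupling costs at most $2y_L$. Therefore

$$\mathbb E|\Psi_{n,p}(D)-\mathbb E\Psi_{n,p}(D)|\le\frac Cn\Big(\frac{n}{2^LM}\,p\,y_0^22^L\Big)^{1/2}+\frac{2y_L}{2^LM}\,\beta_D(2^LM).$$

The first term equals $C\tau(pM/n)^{1/2}$, which is at most $C\tau pN^{-1/2}$. By (7), the second is at most $C\tau p\,2^{-(1-\gamma+a)L}$. This is also at most $C\tau pN^{-1/2}$, because $1-\gamma+a\ge1/2$. Finally, $\tau p=p^\delta$.

**Step 4: proof of (ii).** Adding up what each truncation removes gives

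$$n\bar D-n\Psi_{n,p}(D)=\sum_{t=1}^n\chi_\tau(D_t)+\sum_{j=1}^L\sum_{I\in\mathcal I_j}\chi_{y_j}(U_I). \tag{9}$$

Let $U_I^\circ$ be computed from $D^\circ$. It is an odd function of $D^\circ$, so

$$\mathbb EU_I^\circ=\mathbb E\chi_{y_j}(U_I^\circ)=\mathbb E\chi_\tau(D_t^\circ)=0.$$

The Lipschitz property gives $\|U_I-U^\circ_I\|_\rho\le2h|I|$. In particular, $|\mathbb EU_I|\le2h|I|$.

If $|U|\le y/2$ and $|U-U^\circ|\le y/2$, then $\chi_y(U)=\chi_y(U^\circ)=0$. Hölder's inequality therefore gives, for any random variables $U$ and $U^\circ$,

$$\mathbb E|\chi_y(U)-\chi_y(U^\circ)|\le\|U-U^\circ\|_\rho\,\big\{\mathbb P(|U|>y/2)+\mathbb P(|U-U^\circ|>y/2)\big\}^{\omega}. \tag{10}$$

The hypothesis on $h$ reads $h\le\tau p^{1/\rho}N^{-1/2}$. Since $2^j\le N$, for $I\in\mathcal I_j$ we get

$$\frac{h|I|}{y_j}=\frac h\tau\,2^{(1-\gamma)j}\le p^{1/\rho}\,2^{-(\gamma-1/2)j}.$$

We claim that both probabilities in (10), for $U=U_I$ and $y=y_j$, are at most $Cp\,2^{-(\gamma-1/2)j}$.

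By Markov's inequality, the second is at most $(4h|I|/y_j)^\rho$, which has this order. For the first there are two cases. If $8h|I|\le y_j$, then $|\mathbb EU_I|\le y_j/4$, and Chebyshev's inequality with (8) gives the bound $Cp\,2^{-(2\gamma-1)j}$. Otherwise the probability is at most $1\le(8h|I|/y_j)^\rho$. This proves the claim.

For a single observation, Markov's inequality gives $\mathbb P(|D_t|>\tau/2)\le4^\eta p$ and $\mathbb P(|D_t-D_t^\circ|>\tau/2)\le4^\rho p$. Taking expectations in (9) and applying (10), we conclude that

$$|\mathbb E\bar D-\mathbb E\Psi_{n,p}(D)|\le Chp^\omega\sum_{j\ge0}2^{-\omega(\gamma-1/2)j}\le Chp^\omega.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

By scaling, we may take $K_\phi=1$.

**Step 1: coupling.** List the blocks by increasing distance from $uT$. Each $B_{k,i}$ is more than $2^k$ away from all its predecessors, and they lie on one side of it. By Lemma D.1(c), the blocks $(Z_t)_{t\in B_{k,i}}$ have mutually independent copies, each differing from its original with probability at most $\beta(2^k)$. This coupling does not depend on $\phi$.

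Call a chain *broken* if one of its blocks differs from its copy. Since $2^{k_0}\ge n_0/2$, a chain is broken with probability at most $Cn_0^{-a}$. By Markov's inequality, fewer than $\ell/4$ chains are broken, except on an event of probability at most $C(\ell/T)^{2a/3}$.

Steps 2 and 3 concern one chain computed from the copies. We write $\hat\mu^*$ for its value and omit the index $i$.

**Step 2: one difference.** Let $k_0\le k<k_1$ and $n=2^k$, so that $n_0\le n\le n_1$. We have $p_k=(n^3/T_\ell^2)^{-1/\nu}$. Hence $p_k\le1$ is equivalent to $n\ge n_0$, and $N_k:=np_k^b\ge1$ is equivalent to $n\le n_1$. The cascade is therefore well defined. The definition of $p_k$ also gives

$$h_k=p_k^{\delta-\omega}N_k^{-1/2}.$$

Every $t\in B_{k}\cup B_{k+1}$ satisfies

$$|t/T-u|+1/T\le(8\ell2^k+1)/T\le h_k.$$

Let $D=W_k-W_{k+1}^\pm$. The two blocks are independent. We may thus realize them on a product space, each jointly with its own stationary approximation at time $u$. By stationarity, the two approximations are independent and identically distributed vectors. Their difference $D^\circ$ is therefore symmetric, and $\|D_t-D^\circ_t\|_\rho\le2h_k$.

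Also $\|D_t\|_\eta\le2$, and Lemma D.1(b) bounds the mixing coefficients of $D$ by twice those of the sample. Proposition 1 now gives

$$\mathbb E|\Psi_{n,p_k}(D)-\mathbb E\bar D|\le Ch_kp_k^\omega=Ce(n),\qquad e(n):=\frac n{T_\ell}\Big(\frac{n^3}{T_\ell^2}\Big)^{-\omega/\nu}.$$

**Step 3: one chain.** The function $e(n)$ is a constant times $n^{1-3\omega/\nu}$, and this exponent vanishes exactly when $\zeta_1=1/3$. Its endpoint values are

$$e(n_0)=T_\ell^{-1/3},\qquad e(n_1)=n_1^{-\delta/b}=T_\ell^{-\zeta_1}.$$

If $\zeta_1\ne1/3$, the sum over $k$ is geometric. Otherwise it has at most $\log_2T_\ell$ equal terms. In both cases $\sum_ke(2^k)\le Cr(\ell/T)$.

For the first term of (2), take $n=2^{k_1}$ and $p=n^{-1/b}$, so that $N=1$ and $L=0$. Then $\mathbb E|\bar W_{k_1}-\Psi_{n,p}(W_{k_1})|\le\tau^{1-\eta}=p^\delta$. Together with Proposition 1(i), this gives

$$\mathbb E|\bar W_{k_1}-\mathbb E\bar W_{k_1}|\le Cn^{-\delta/b}\le CT_\ell^{-\zeta_1}.$$

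At level $k$, the two means $\mathbb E\bar D$ average to $\mathbb E\bar W_k-\mathbb E\bar W_{k+1}$. So the centring constants in (2) telescope to $\mathbb E\bar W_{k_0}$. This is within $h_{k_0}\le2T_\ell^{-1/3}$ of $\mu_\phi(u)$. Altogether,

$$\mathbb E|\hat\mu^*-\mu_\phi(u)|\le C_1r(\ell/T).$$

**Step 4: the median.** Let $C_0=(2e)^4C_1$. Call a copied chain *bad* for $\phi$ if its error exceeds $C_0x_\phi r(\ell/T)$. By Markov's inequality, this has probability at most $(2e)^{-4}/x_\phi$. The copied chains are independent, so at least $\ell/4$ of them are bad with probability at most

$$2^\ell\big((2e)^{-4}/x_\phi\big)^{\ell/4}=e^{-\ell}x_\phi^{-\ell/4}.$$

Sum over $\phi$ and add the probability from Step 1. Outside an event of probability $\pi_\ell$, for every $\phi$, more than half of the chains are neither broken nor bad. The median then satisfies the stated bound. $\blacksquare$

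## Appendix B. Proofs of oracle inequalities

### B.1 Proof of Theorems 3 and 4

Let $g$ and $\Sigma$ be the local means estimated by $\hat g$ and $\tilde\Sigma$. Then $R_u(m_\theta)=\theta^\top\Sigma\theta-2g^\top\theta+\text{const}$.

Put $\varepsilon=e^4C_0Kr(\ell/T)$. By Theorem 2, with probability at least $1-\pi_\ell$, all entries of $\hat g-g$ and $\tilde\Sigma-\Sigma$ are at most $\varepsilon$ in absolute value. Since $\Sigma$ is positive semidefinite, those of $\hat\Sigma-\Sigma$ are then at most $2\varepsilon$.

Let $\|\theta\|_1\le B_0$ and $\Delta=\hat\theta-\theta$. Then

$$\big|\Delta^\top(\hat\Sigma-\Sigma)(\hat\theta+\theta)-2(\hat g-g)^\top\Delta\big|\le(4B_0+2)\varepsilon\|\Delta\|_1\le\tfrac\lambda2\|\Delta\|_1.$$

The optimality of $\hat\theta$ therefore gives

$$R_u(m_{\hat\theta})\le R_u(m_\theta)+\tfrac\lambda2\|\Delta\|_1+\lambda\|\theta\|_1-\lambda\|\hat\theta\|_1. \tag{11}$$

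Theorem 3 follows from $\|\Delta\|_1\le\|\theta\|_1+\|\hat\theta\|_1$.

For Theorem 4 we may assume $R_u(m_{\hat\theta})\ge R_u(m_\theta)$. Let $J$ be the support of $\theta$. Then (11) gives

$$0\le R_u(m_{\hat\theta})-R_u(m_\theta)\le\tfrac{3\lambda}2\|\Delta_J\|_1-\tfrac\lambda2\|\Delta_{J^c}\|_1.$$

So $\Delta$ lies in the cone that defines $\kappa(\theta)$. Also $\|m_\Delta\|_{L^2(P_u)}\le2R_u(m_{\hat\theta})^{1/2}$. Hence

$$R_u(m_{\hat\theta})-R_u(m_\theta)\le\frac{3\lambda\sqrt{|J|\,R_u(m_{\hat\theta})}}{\kappa(\theta)}\le\frac12R_u(m_{\hat\theta})+\frac{9\lambda^2|J|}{2\kappa(\theta)^2}.\qquad\blacksquare$$

### B.2 Proof of Theorem 5

Let $f_0$ minimize $R_u$ over $\mathcal G$. Put $A=\kappa^2/(8C_0K)$, and let $j_0\ge0$ be the least integer with $2^{j_0}\ge4A^{-2}$. Define

$$\varrho=\max\big\{2^{j_0}\epsilon,\ \sqrt{8R_u(f_0)}/\kappa\big\}.$$

Call $f\in\mathcal G$ *far* if $\|f-f_0\|\ge\varrho$, and give it the weight $x_f=A\|f-f_0\|/\epsilon$. Split the far functions into dyadic shells around $f_0$. By (6) and $\ell\ge8\Lambda\ge8$,

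$$\sum_{f\text{ far}}x_f^{-\ell/4}\le\sum_{j\ge j_0}2^{(j+1)\ell/8}(A2^j)^{-\ell/4}=\sum_{j\ge j_0}\big(2^{1-j}A^{-2}\big)^{\ell/8}\le1.$$

Apply Theorem 2 to the functions $\phi_{f,f_0}$, whose local means are $R_u(f)-R_u(f_0)$. Since $r(\ell/T)\le\epsilon$, with probability at least $1-\pi_\ell$ every far $f$ satisfies

$$\big|\hat\mu_{\phi_{f,f_0}}-(R_u(f)-R_u(f_0))\big|\le\tfrac{\kappa^2}8\|f-f_0\|^2.$$

On the other hand,

$$R_u(f)-R_u(f_0)\ge\tfrac{\kappa^2}2\|f-f_0\|^2-2R_u(f_0)\ge\tfrac{\kappa^2}4\|f-f_0\|^2.$$

Thus $\hat\mu_{\phi_{f,f_0}}>0$. So $f_0$ beats every far $f$, and no far $f$ beats $f_0$. The criterion in (4) is therefore below $\varrho$ at $f_0$ and at least $\varrho$ at every far $f$. It follows that $\|\hat m-f_0\|<\varrho$, whence $R_u(\hat m)^{1/2}\le R_u(f_0)^{1/2}+\varrho/\kappa$. $\blacksquare$

## Appendix C. Proofs of minimax rates

### C.1 Two families of laws

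Let $P$ be a law for the covariates. Let $\mathcal W$ be a set of at least four functions in the unit ball of $L^2(P)$, at mutual distances at least $c_1$. Suppose that $\Lambda:=\log|\mathcal W|\le T$, and fix $c_2\in(0,1/12]$.

To each $f\in\mathcal W\cup\{0\}$ we attach a law $\mathbb P_f$. In both families below, $X_t(v)=X_t$ has law $P$ and $Y_t=Y_t(t/T)$. The $\xi_t$ are i.i.d. standard normal variables, independent of everything else.

**Gaussian family.** Let the $X_t$ be i.i.d., let $h=c_2(\Lambda/T)^{1/3}$, and put

$$Y_t(v)=(h-|v-u|)_+\,f(X_t)+\xi_t.$$

The observations are independent, and

$$\mathrm{KL}(\mathbb P_f\|\mathbb P_0)\le\tfrac12h^2(2Th+1)\le\Lambda/4.$$

**Excursion family.** Set

$$p=c_2(\Lambda/T)^{1/(b+\delta-\omega)},\qquad\tau=p^{-1/\eta},\qquad M=\lfloor p^{-1/a}\rfloor,\qquad H=p^{\delta-\omega}.$$

For $t\in\mathbb Z$, let $X'_t\sim P$ and $A_t\sim\mathrm{Bernoulli}(p/M)$, all independent. Call $t$ *active* if $A_{t'}=1$ for some $t'\in(t-M,t]$, and let $\sigma(t)$ be the latest such $t'$. For inactive $t$, let $\sigma(t)=t$. Put

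$$X_t=X'_{\sigma(t)},\qquad Y_t(v)=w(v)\,\tau\,\mathbf 1\{t\text{ active}\}\,\big(f(X_t)+\xi_{\sigma(t)}\big).$$

Here $w(v)=(1-|v-u|/H)_+$ if $\rho<\eta$. If $\rho\ge\eta$, then $H=1$ and we take $w\equiv1$, so the series is strictly stationary. A time is active with probability in $[p/2,p]$, independently of $(X_t,\xi_{\sigma(t)})$.

We first check the mixing condition. Clearly $\beta(k)=0$ for $k\ge M$. For $k<M$, replace all driving variables up to time $t$ by independent copies. The observations after $t$ change only if one of the original or copied variables $A_{t'}$, with $t'\in(t-M,t]$, equals $1$. Hence $\beta(k)\le2p\le2k^{-a}$.

Next we bound the divergence. The sample is a function, not depending on $f$, of all pairs $(A_t,X'_t)$ and of the variables $A_t(f(X'_t)+\xi_t)$ for at most $2TH+M$ fixed indices $t$. Using $M\ge p^{-1/a}/2$, we get

$$\mathrm{KL}(\mathbb P_f\|\mathbb P_0)\le\frac{2TH+M}{2}\cdot\frac pM\le2THp^b+\frac p2\le3c_2\Lambda\le\frac\Lambda4. \tag{12}$$

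**Common properties.** Use the Gaussian family if $\zeta=1/3$, and the excursion family otherwise. In either case $m^\star(v,\cdot)=\vartheta(v)f$, where $0\le\vartheta(v)\le\vartheta(u)$ and

$$\tfrac{c_2}2(\Lambda/T)^\zeta\le\vartheta(u)\le c_2^{\delta}(\Lambda/T)^\zeta. \tag{13}$$

Moreover,

$$\mathbb E[|Y_t|^\eta\mid X_t]^{1/\eta}\le C(1+|f(X_t)|),\qquad \mathbb E[|Y_t-Y_t(v)|^\rho\mid X_t]^{1/\rho}\le C(1+|f(X_t)|)\Big|\frac tT-v\Big|, \tag{14}$$

with $C=C(\eta,\rho)$. This is immediate for the Gaussian family. For the excursion family it follows from $\tau p^{1/\eta}=1$ and, when $\rho<\eta$, from $\tau p^{1/\rho}=H$.

By Lemma D.2, for every estimator there is an $f\in\mathcal W$ such that

$$\mathbb P_f\big(R_u(\hat m)\ge c_1^2\vartheta(u)^2/4\big)\ge1/4. \tag{15}$$

### C.2 Proof of Theorem 6

*Upper bound.* Take $\Lambda=5\ell_s$, $\ell=\lceil8\Lambda\rceil$ and $\epsilon=r(\ell/T)$. Let $\mathcal G$ be a maximal $\epsilon$-separated set of $s$-sparse vectors in the Euclidean unit ball. We identify vectors with linear functions and use the Euclidean norm.

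By a volume comparison in each coordinate subspace, a ball of radius $x\epsilon$ with $x\ge2$ contains at most $\binom ds(2x+1)^s\le x^\Lambda$ points of $\mathcal G$. So (6) holds. Since

$$\phi_{\theta,\theta'}(x,y)=\langle\theta-\theta',x\rangle\langle\theta+\theta',x\rangle-2\langle\theta-\theta',x\rangle y,$$

Assumption 3 holds with constant $4K$. Finally, $\min_{\mathcal G}R_u\le\epsilon^2/\kappa^2$, and $\pi_\ell\le1/8$ when $T\ge C\ell_s$. Theorem 5 gives the upper bound.

*Lower bound.* Let $P$ be uniform on $\{-1,1\}^d$, and let $\mathcal W$ consist of the linear functions given by Lemma D.3(a). Then $c\ell_s\le\log|\mathcal W|\le\ell_s$.

By Khintchine's inequality, a linear form with unit coefficient vector has $L^q(P)$ norm at most $C_q$, for every $q$. Together with (13), (14) and the Cauchy–Schwarz inequality, this shows that the laws of Appendix C.1 lie in $\mathcal P_{\rm lin}$ once $K\ge K_0(\eta,\rho)$. The lower bound and the last two assertions follow from (13) and (15). $\blacksquare$

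### C.3 Proof of Theorem 7

Let $\epsilon_T=T^{-\alpha\zeta/(\alpha+\zeta)}+(\log d/T)^\zeta$.

*Upper bound.* By Lemma D.3(c), $\mathcal M$ contains an $\epsilon_T$-net $\mathcal G$ for the supremum norm with

$$\log_2|\mathcal G|\le\Lambda:=C(\log d+\epsilon_T^{-1/\alpha}).$$

Then (6) holds for every $\epsilon$. With $\ell=\lceil8\Lambda\rceil$, we have $r(\ell/T)\le C\epsilon_T$.

Use the norm of $L^2([0,1]^d)$. A difference $f-g$ of elements of $\mathcal M$ depends on at most $2s$ coordinates, so the norm equivalence in Assumption 3 holds. Write $\phi_{f,g}=(f-g)(f+g-2y)$, where $|f+g|\le2s$. Conditioning on $X_t$ and using $\eta,\rho\le2$, we obtain $\phi_{f,g}\in\mathcal L_u(C\|f-g\|)$. Theorem 5 with $\epsilon=r(\ell/T)$ gives the upper bound.

*Lower bound.* Let $P$ be uniform on $[0,1]^d$. We use two sets $\mathcal W$ of functions bounded by $1$. By (14), the resulting laws lie in $\mathcal P_{\rm add}$ provided that $\vartheta(v)f\in\mathcal M$.

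First take $\mathcal W=\{\cos(2\pi x_j):j\le d\}$. For small $c_2$, (13) ensures that $\vartheta(v)f\in\mathcal M$. Then (15) gives the term $(\log d/T)^{2\zeta}$.

Next let $J=\lceil16T^{\zeta/(\alpha+\zeta)}\rceil$. Fix a nonzero smooth function $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$. Let $\mathcal W$ consist of the functions $\sum_{i\le J}z_i\varphi(Jx_1-i+1)$, where $z$ ranges over the set in Lemma D.3(b).

These functions are separated by a constant, their Hölder norms are at most $CJ^\alpha$, and $\log|\mathcal W|\asymp J$. By (13), $\vartheta(u)J^\alpha\le Cc_2^\delta$, so $\vartheta(v)f\in\mathcal M$ for small $c_2$. Now (15) gives the term $(J/T)^{2\zeta}\asymp T^{-2\alpha\zeta/(\alpha+\zeta)}$. $\blacksquare$

### C.4 Proof of Theorem 8

Let $n^*=2T(\ell_s/T)^{\zeta_0/(1+\zeta_0)}\ge2$. Take $P$ and $\mathcal W$ as in the lower bound of Appendix C.2, and let $\Lambda=\log|\mathcal W|$.

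*Case $n\le n^*$.* Use the excursion family with $w\equiv1$ and $p=c_2\min(1,\Lambda/n)^{1/b}$. These laws are stationary, so they lie in $\mathcal P_{\rm lin}$ for every $\rho$. As in (12), the divergence of the $n$ observations in the window is at most $(n+M)p/(2M)\le\Lambda/4$. By Lemma D.2, under one of these laws and with probability at least $1/4$,

$$R_u(\hat m)\ge cp^{2\delta}\ge c(\ell_s/T)^{2\zeta_0/(1+\zeta_0)}.$$

*Case $n>n^*$.* Let $\vartheta_0(v)$ be the distance from $v-u$ to $(n/T)\mathbb Z$, and let $\vartheta_1(v)=\vartheta_0(v+\lfloor n/2\rfloor/T)$. Consider i.i.d. covariates with law $P$ and the two models

$$Y_t(v)=\vartheta_i(v)X_t^1+\xi_t,\qquad Y_t=Y_t(t/T),\qquad i=0,1.$$

Both lie in $\mathcal P_{\rm lin}$. On any $n$ consecutive times, their laws differ only by a cyclic shift. So $\hat m$ has the same law under both.

The two regression functions at time $u$ are at distance $\lfloor n/2\rfloor/T\ge n/(3T)$. Under one of the two laws, therefore, $R_u(\hat m)\ge(n^*/6T)^2$ with probability at least $1/2$. $\blacksquare$

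## Appendix D. Useful lemmas

The following facts are standard.

**Lemma D.1** (Davydov, 1968; Berbee, 1979; see Bradley, 2005, and Rio, 2017).

*(a) For $2\le q\le\infty$, $|\operatorname{Cov}(U,V)|\le8\,\beta(\sigma(U),\sigma(V))^{1-2/q}\|U\|_q\|V\|_q$.*

*(b) If two sequences are independent, the $\beta$-mixing coefficients of the sequence of pairs are at most the sum of their coefficients.*

*(c) Let $V_1,\dots,V_k$ take values in Polish spaces. On an enlarged probability space there are independent $V_1^*,\dots,V_k^*$ such that $V_i^*$ has the law of $V_i$ and*

$$\mathbb P(V_i^*\ne V_i)\le\beta\big(\sigma(V_1,\dots,V_{i-1}),\sigma(V_i)\big).$$

**Lemma D.2** (Fano's inequality; see Tsybakov, 2009). *Let $k\ge4$ laws have parameters at mutual distances at least $2\varrho$. Suppose that each has Kullback–Leibler divergence at most $\frac14\log k$ from a common reference law. Then, under one of these laws, any given estimator has error at least $\varrho$ with probability at least $1/4$.*

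**Lemma D.3** (Packing and covering).

*(a) (Massart, 2007, Lemma 4.10.) If $d\ge4s$, there are at least $\max\{4,e^{cs\log(ed/s)}\}$ unit vectors in $\{0,s^{-1/2}\}^d$ at mutual distances at least $2^{-1/2}$. The bound $4$ comes from taking disjoint supports.*

*(b) (Tsybakov, 2009, Lemma 2.9.) If $J\ge8$, there are at least $2^{J/8}$ points of $\{0,1\}^J$ at mutual Hamming distances at least $J/8$.*

*(c) (Kolmogorov and Tikhomirov, 1959.) The unit ball of $C^\alpha[0,1]$ has an $\epsilon$-net for the supremum norm whose cardinality has logarithm at most $C_\alpha\epsilon^{-1/\alpha}$.*
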